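\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm,natbib,enumerate}
\usepackage{algorithmic,algorithm}
\usepackage[small,compact]{titlesec}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Quasi-polynomial algorithms for concave pairwise fusion of intercepts and for maximum cut in unit interval graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized subgroup analysis defines its estimator as the global minimizer of a loss plus a concave penalty on all pairwise differences of scalar intercepts, but the usual algorithms aim only at stationary points. In this paper, we approximate the global minimum for arbitrary data and tuning parameters. The loss may be any convex function minimized at zero, and the penalty may be MCP, or SCAD with a fixed rational shape. For $n$ subjects, a deterministic algorithm comes within $\epsilon$ times an explicit scale of the minimum in $O(n\log n+n\epsilon^{-2})+\exp\{O(\log^6(1/\epsilon))\}$ operations. Selecting at most $q$ of $p$ covariates, with bounded coefficients, multiplies the cost by $\{O(p/\epsilon)\}^q$. The proof shows that parallel block updates contract to a global optimum once a polylogarithmic number of partial sums is fixed correctly in each block. The same algorithm finds an exact maximum cut of an $n$-vertex unit interval graph in time $\exp\{O(\log^6 n)\}$. That problem, whose complexity is a long-standing question, is therefore not NP-hard unless all of NP has quasi-polynomial algorithms.
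\end{abstract}

\section{Introduction}
\label{sec:intro}
Subjects with the same covariates often respond differently, and a simple way to describe this is to give each subject its own intercept and to assume that the intercepts take few values. Penalizing all pairwise differences estimates these values together with the grouping. The idea appears in clustering \citep{Hocking,Pan}, and \cite{MaHuang} bring it to regression with the concave penalties SCAD \citep{FanLi} and MCP \citep{Zhang}. \cite{ZWZ} treat median regression. \cite{ChengFeng} allow a general convex loss, add variable selection, and propose a parallel version of the alternating direction method of multipliers (ADMM).

The estimator in these papers is defined by a nonconvex minimization, and their theory does not say whether it can be computed. The statistical theorems place an oracle estimator among the local minimizers. The computational statements concern the residuals of the ADMM, which can certify only stationarity. General analyses of the nonconvex ADMM also conclude stationarity \citep{WYZ}, or assume restricted strong convexity \citep{BarberSidky}. Global solutions have been obtained by changing the penalty. \cite{Stokell} penalize only consecutive order statistics, which permits dynamic programming, and \cite{Behdin} use an $\ell_0$-type penalty with mixed integer programming. With all pairs penalized, the discretized problem is a dense constraint satisfaction problem. General schemes for such problems \citep{AKK,FriezeKannan} need time exponential in a power of $1/\epsilon$ to reach accuracy $\epsilon$.

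In this paper, we reduce this dependence to $\exp\{O(\log^6(1/\epsilon))\}$ for the criterion of \cite{ChengFeng}, where $\epsilon$ is the error in the criterion divided by an explicit scale. The result covers every loss that they allow, every data set and every value of the tuning parameters, with MCP or with SCAD of fixed rational shape. The sample size enters only through preprocessing, whose cost is nearly linear for fixed $\epsilon$. Taking $\epsilon$ to be an inverse power of $n$ gives a quasi-polynomial algorithm. Covariates are handled by enumeration, so their coefficients must be sparse and bounded. Some restriction is unavoidable, since regression with concave penalties is strongly NP-hard even without subgroups \citep{Chen}.

The fusion problem turns out to contain a well-known problem on graphs. \cite{Johnson} asked for the complexity of maximum cut in interval graphs. \cite{Adhikary} proved it NP-complete, and it remains so with only two interval lengths \citep{BarsukovRoy}. For a single length, that is, for unit interval graphs, the question has to our knowledge remained open. Polynomial algorithms were announced twice \citep{BKN,BES}, and both were found to be flawed; see \cite{KMN}, whose running time $\exp\{\tilde O(\sqrt n)\}$ is the best that we know of. We obtain $\exp\{O(\log^6n)\}$. Conversely, we show that making our fusion algorithm polynomial in $1/\epsilon$ would give a polynomial algorithm for this graph problem.

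The proof cuts the real line into cells whose length matches the knots of the penalty. The new ingredient is an exchange argument, which shows that at a global optimum two cells can interact strongly in only polylogarithmically many places. The other ingredients are borrowed. Level-set variables are standard for fusion penalties \citep{Hochbaum}, the cells correspond to the columns of the bubble model of unit interval graphs \citep{HMP}, and we use equal subset sums in the manner of \cite{ES}.

Section~\ref{sec:model} specifies the criterion. Section~\ref{sec:algorithm} presents the algorithm and its convergence analysis. Section~\ref{sec:properties} states the main guarantee, the result on maximum cuts and the limits to improvement. All proofs are in the Supplementary Material, which follows the conclusion.

\section{Model Setting}
\label{sec:model}
The working model is $y_i=\mu_i+\bm x_i^T\bm\beta+\varepsilon_i$ for $i=1,\dots,n$, with scalar intercepts $\mu_i$ and $\bm x_i\in\mathbb R^p$. Our results are deterministic and do not require the model to hold. The criterion is
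\begin{equation}
\label{eq:Q}
Q(\bm\mu,\bm\beta)=\frac1n\sum_{i=1}^n\rho(y_i-\mu_i-\bm x_i^T\bm\beta)
+\varpi\sum_{i<j}P_{\lambda_1}(\mu_i-\mu_j)+\sum_{j=1}^pP_{\lambda_2}(\beta_j),
\end{equation}
where $\varpi>0$. The choice $\varpi=1$ is that of \cite{ChengFeng}, and $\varpi$ of order $n^{-2}$ averages the penalty over pairs.

Both SCAD and MCP are even and continuous, and vanish at zero. For $t>0$ their derivatives are
\[
P_\lambda'(t)=\min\{\lambda,\ \kappa(\gamma\lambda-t)_+\},
\]
where $\kappa=1/(\gamma-1)$ with $\gamma>2$ for SCAD, and $\kappa=1/\gamma$ with $\gamma>1$ for MCP. We use the following conditions.
\begin{enumerate}[({C}1)]
\item The loss $\rho:\mathbb R\to\mathbb R$ is convex and attains its minimum at $0$.
\item The fusion penalty $P_{\lambda_1}$ is MCP, or SCAD with a fixed rational $\gamma$, such as the usual $3.7$. The penalty $P_{\lambda_2}$ is any nonnegative $\lambda_2$-Lipschitz function vanishing at $0$.
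\item The vector $\bm\beta$ is restricted to $\mathcal B=\{\bm\beta:\|\bm\beta\|_0\le q,\ \|\bm\beta\|_\infty\le R\}$. The case $q=0$ is the problem without covariates.
\end{enumerate}
Condition (C1) includes the least squares, absolute, quantile and Huber losses. There is no restriction on $\bm\mu$ or on the number of subgroups.

Let $B=\gamma\lambda_1+\max_i|y_i|+qR\max_{i,j}|x_{ij}|$, and let $L$ be a given Lipschitz constant of $\rho$ on $[-3B,3B]$. We measure optimization errors against the scale
\[
S=B(L+\varpi n^2\lambda_1)+qR\lambda_2 .
\]
An \emph{operation} is an arithmetic operation, a comparison, a rounding to an integer, or an evaluation of the loss or a penalty.

\section{Proposed Algorithm}
\label{sec:algorithm}
For a fixed $\bm\beta$, we sort the residuals, place the intercepts on a grid, and take as new variables the numbers of intercepts below the grid points. The loss becomes separable, and the variables interact through the second derivative of the penalty. Section~\ref{sec:proof-main} shows that this leads to the following integer program.

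Let $0\le k_0<k_1$, $\ell\ge2$, $m\ge1$ and $H\ge1$ be integers, and put $M=H\ell$. A vector $\bm z\in\{0,\dots,m\}^M$ is \emph{feasible} if $z_t\le z_{t+1}$ for all $t$ in a given set $\mathcal O\subseteq\{1,\dots,M-1\}$. We minimize
\begin{equation}
\label{eq:E}
E(\bm z)=\sum_{t=1}^Mg_t(z_t)+\sum_{1\le s<t\le M}K(t-s)z_sz_t
\end{equation}
over feasible vectors. Here the $g_t$ are arbitrary integer-valued functions given by tables, and
\[
K(d)=\sgn(k_1\ell-d)+\sgn(d-k_0\ell),\qquad \sgn(0)=0 .
\]
Thus $K$ equals $2$ strictly between $k_0\ell$ and $k_1\ell$, equals $1$ at these two points, and vanishes elsewhere. MCP corresponds to $(k_0,k_1)=(0,1)$, and SCAD to $k_1/k_0=\gamma$. We write $W=\ell m$, and let $\Gamma\ge2$ be a given upper bound on $\max E-\min E$ over feasible vectors.

\subsection{Updating details}
Split the coordinates into $H$ consecutive \emph{cells} of length $\ell$. Let $\bm z_c=(z_{c,1},\dots,z_{c,\ell})$ be the part of $\bm z$ in cell $c$, and let $T_c=\sum_tz_{c,t}$. Two distinct cells are \emph{neighbors}, written $c\sim c'$, if $|c-c'|\in\{k_0,k_1\}$. A cell has at most four neighbors. Define the antisymmetric form
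\[
\omega(\bm u,\bm v)=\sum_{s,t=1}^\ell\sgn(s-t)u_sv_t .
\]
For $k\ge1$, the coefficient of $z_{c,s}z_{c+k,t}$ in (\ref{eq:E}) is
\[
\sgn\{(k_1-k)\ell+s-t\}+\sgn\{(k-k_0)\ell+t-s\}.
\]
Since $|s-t|<\ell$, it depends on $(s,t)$ only if $k\in\{k_0,k_1\}$. Within a cell, $K$ is constant. Hence
\begin{equation}
\label{eq:cells}
E(\bm z)=\sum_{c,t}\tilde g_{c,t}(z_{c,t})+\Theta(\bm T)
+\sum_{c<c',\,c\sim c'}\sigma_{cc'}\,\omega(\bm z_c,\bm z_{c'}),
\end{equation}
where
\[
\Theta(\bm T)=\sum_{0\le c'-c\le k_1}\theta_{c'-c}T_cT_{c'},\qquad
\theta_k=\sgn(k_1-k)+\sgn(k-k_0),
\]
and $\tilde g_{c,t}(z)=g_{(c-1)\ell+t}(z)-\theta_0z^2$. Note that $\theta_0\in\{0,1\}$. For $c<c'$, the sign $\sigma_{cc'}$ is $1$ if $c'-c=k_1$ and $-1$ if $c'-c=k_0$, and we set $\sigma_{c'c}=-\sigma_{cc'}$.

A \emph{record} for a cell consists of a set $\mathcal T\subseteq\{1,\dots,\ell\}$ of \emph{checkpoints}, containing $1$ and $\ell$, together with a value in $\{0,\dots,m\}$ and a partial sum in $\{0,\dots,W\}$ for each checkpoint. A vector $\bm v\in\{0,\dots,m\}^\ell$ \emph{matches} the record if it obeys the order constraints inside the cell, and $v_t$ and $\sum_{s\le t}v_s$ are as prescribed for every $t\in\mathcal T$.

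Given a record for cell $c$ and current vectors in the neighboring cells, an \emph{update} of cell $c$ is any matching vector that minimizes
\[
\Phi_c(\bm v\mid\bm z)=\sum_t\tilde g_{c,t}(v_t)+\sum_{c'\sim c}\sigma_{cc'}\,\omega(\bm v,\bm z_{c'}).
\]
This function is separable in $\bm v$. An update is therefore a shortest path through the states $(t,v_t,\sum_{s\le t}v_s)$, and takes $W^{O(1)}$ operations. The same computation decides whether a matching vector exists.

Let $\nu$ be the least positive integer with $2^\nu>\nu W+1$, and put
\[
J=150\nu(2\nu+1)(1+\lfloor\log_2W\rfloor)^2=O(\log^4W),\qquad D=1+\lfloor\log_2\Gamma\rfloor .
\]
The procedure is given in Algorithm~\ref{alg:main}. Distances between cells are measured in the neighbor graph.

\begin{algorithm}[ht]\small
\caption{Global minimization of (\ref{eq:E})}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with an empty list $\mathcal L_c$ for every cell $c$.
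\FOR{each cell $c$, and each assignment of records with at most $8J+2$ checkpoints to the cells within distance $D$ of $c$}
\STATE Give each of these cells any matching vector. Skip the assignment if some cell has none.
\STATE For $r=1,\dots,D$, update simultaneously all cells within distance $D-r$ of $c$.
\STATE Add the final vector of cell $c$ to $\mathcal L_c$.
\ENDFOR
\STATE Minimize $E$ over the feasible members of $\mathcal L_1\times\dots\times\mathcal L_H$ by dynamic programming, with the vectors of $k_1$ consecutive cells as the state.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Fix a global minimizer $\bm z^*$ of (\ref{eq:E}). The \emph{gap} of a vector $\bm z_c^*+\bm u$ in cell $c$ is
\[
G_c(\bm u)=\Phi_c(\bm z_c^*+\bm u\mid\bm z^*)-\Phi_c(\bm z_c^*\mid\bm z^*).
\]

\begin{thm}
\label{thm:structure}
There are records, one for each cell, which have at most $8J+2$ checkpoints each, are matched by $\bm z^*$, and have the following properties.
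\begin{enumerate}[(i)]
\item The gap of every matching vector is an integer in $[0,\Gamma]$.
\item If the neighbors of a cell hold matching vectors with gaps at most $G$, where $G\ge0$, then every update of that cell has gap at most $G/2$.
\item If all cells hold matching vectors with gap zero, then these vectors form a global minimizer of (\ref{eq:E}).
\end{enumerate}
\end{thm}

With the right records, parallel updates thus reach a global minimizer in $D$ rounds from any matching initial value. The right records are unknown, and trying them for all cells jointly would be too expensive. In $D$ rounds, however, a cell is affected only by the cells within distance $D$. This is why the local enumeration in Algorithm~\ref{alg:main} suffices.

\begin{thm}
\label{thm:integer}
Algorithm~\ref{alg:main} returns a global minimizer of (\ref{eq:E}) in at most $H\exp(C\log^5W\,\log\Gamma)$ operations, where $C$ depends only on $k_1$.
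\end{thm}

\section{Global Properties}
\label{sec:properties}
We now return to the statistical criterion.

\begin{thm}
\label{thm:main}
Under Conditions (C1)--(C3), for every $0<\epsilon\le1/2$, a deterministic algorithm returns $(\hat{\bm\mu},\hat{\bm\beta})\in\mathbb R^n\times\mathcal B$ with
\begin{equation}
\label{eq:guarantee}
Q(\hat{\bm\mu},\hat{\bm\beta})\le\min_{\mathbb R^n\times\mathcal B}Q+\epsilon S,
\end{equation}
using at most
\[
(Cp/\epsilon)^q\Big[Cn(\log n+\epsilon^{-2})+\exp\{C\log^6(1/\epsilon)\}\Big]
\]
operations. The constant $C$ is absolute for MCP and depends only on $\gamma$ for SCAD. The first factor is $1$ when $q=0$.
\end{thm}

There are two ways to read this bound. If $S$ is at most a power of $n$, and $q$ and $\log p$ are at most powers of $\log n$, then the global minimum is approximated within $n^{-k}$, for any fixed $k$, in quasi-polynomial time. If instead $\varpi=O(n^{-2})$ and $B$, $L$, $R$, $\lambda_2$ and $p$ are bounded, then $S$ is bounded. A fixed absolute accuracy then costs $O(n\log n)$ operations, although the criterion has a quadratic number of terms.

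For the absolute loss and data of limited precision, the solution is exact.

\begin{cor}
\label{cor:exact}
Let $\rho(t)=|t|$, $\varpi=1$ and $q=0$, and use SCAD or MCP with a fixed rational $\gamma$. Let $N\ge\max(n,2)$ be an integer, and suppose that $\lambda_1,y_1,\dots,y_n$ are multiples of $1/N$ in $[-N,N]$. Then an exact global minimizer of (\ref{eq:Q}) can be found in $\exp\{O(\log^6N)\}$ operations.
\end{cor}

Next we consider unit interval graphs, the intersection graphs of intervals of equal length. Given positive integer weights $w_v$ on the vertices, the weight of a cut is the sum of $w_uw_v$ over the edges $uv$ that cross it. The usual maximum cut problem has $w_v=1$ for all $v$.

\begin{thm}
\label{thm:maxcut}
A maximum cut of a unit interval graph with $n\ge2$ vertices can be found in deterministic time $\exp\{O(\log^6n)\}$. With positive integer vertex weights at most $w$, the time is $\exp\{O(\log^6(nw))\}$.
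\end{thm}

In particular, the unweighted problem is not NP-hard unless every problem in NP can be solved in quasi-polynomial time, which would refute the exponential time hypothesis. The last theorem describes what an improvement of Theorem~\ref{thm:main} would entail.

\begin{thm}
\label{thm:limits}
Use MCP with a fixed rational $\gamma$, $\varpi=1$ and $q=0$. Let the input consist of rational data, a rational $\lambda_1$, and a piecewise linear loss satisfying (C1), given by rational breakpoints and slopes. Suppose that an algorithm achieves (\ref{eq:guarantee}) on all such inputs.
\begin{enumerate}[(i)]
\item If its running time is polynomial in the input length and $\log(1/\epsilon)$, then $\mathrm P=\mathrm{NP}$.
\item If its running time is polynomial in the input length and $1/\epsilon$, then unweighted maximum cut in unit interval graphs can be solved in polynomial time.
\end{enumerate}
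\end{thm}

The loss in Theorem~\ref{thm:limits} is part of the input, so a particular loss may admit a faster algorithm.

\section{Conclusion}
We have shown that the nonconvexity of SCAD and MCP fusion of scalar intercepts costs at most a quasi-polynomial function of the inverse accuracy, for every convex loss minimized at zero. The argument also places maximum cut in unit interval graphs in quasi-polynomial time.

These are worst-case complexity results. The constants are far too large for direct use, and we report no numerical study. The guarantee concerns the value of the criterion, and says nothing by itself about the recovery of true subgroups. We do not know whether polynomial time is attainable for either problem. The proof relies on the order of the real line, so subgroup effects of higher dimension will need further ideas.

\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
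\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Theorems \ref{thm:structure} and \ref{thm:integer}}
Expanding (\ref{eq:cells}) at $\bm z^*$ gives, for $\bm z=\bm z^*+\bm u$,
\begin{equation}
\label{eq:expand}
E(\bm z)-E(\bm z^*)=\sum_cG_c(\bm u_c)
+\sum_{c<c',\,c\sim c'}\sigma_{cc'}\,\omega(\bm u_c,\bm u_{c'})+\Theta(\bm T)-\Theta(\bm T^*).
\end{equation}
Because $\Phi_c$ is separable, $G_c$ is additive over vectors with disjoint supports.

Call $\bm u\in\mathbb Z^\ell$ a \emph{perturbation} of cell $c$ if $u_1=u_\ell=0$ and adding $\bm u$ to cell $c$ of $\bm z^*$ gives a feasible vector. Call it a \emph{move} if also $\sum_tu_t=0$. A move leaves $\bm T$ unchanged, so (\ref{eq:expand}) gives
\begin{equation}
\label{eq:nonneg}
0\le G_c(\bm u)\le\Gamma\qquad\text{for every move }\bm u\text{ of cell }c.
\end{equation}
For integers $1\le s\le t\le\ell$, say that $\bm u$ \emph{lives on} $[s,t]$ if it vanishes outside the open interval $(s,t)$. Intervals are \emph{nonoverlapping} if any two of them share at most an endpoint. We use three facts about feasibility.
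\begin{enumerate}[({F}1)]
\item If $\bm u$ is a perturbation, then so are $\bm u^{[1]}=\max(\bm u,\bm 0)$ and $\bm u^{[-1]}=\min(\bm u,\bm 0)$. Indeed, the feasible set is closed under coordinatewise maxima and minima.
\item Perturbations of different cells, or of one cell but living on nonoverlapping intervals, can be applied together. Indeed, an order constraint involves two adjacent coordinates, and at most one of the perturbations touches them.
\item If $\bm u$ is a perturbation and $u_s=u_t=0$, then its restriction to $(s,t)$ is a perturbation. Indeed, on any two adjacent coordinates the restriction equals either $\bm u$ or $\bm 0$.
\end{enumerate}

Let $c\sim c'$. An interval is \emph{critical} for this pair if there are a move $\bm u$ of $c$ and a move $\bm v$ of $c'$, both living on it, with
\begin{equation}
\label{eq:critical}
G_c(\bm u)+G_{c'}(\bm v)<12\,\|\bm u\|_1\|\bm v\|_1 .
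\end{equation}
The following lemma is the main step. Its idea is that the costs of many cheap moves add up linearly, while their positive and negative parts can be recombined to interact quadratically.

\begin{lem}
\label{lem:exchange}
A pair of neighboring cells does not have $J$ nonoverlapping critical intervals.
\end{lem}

\begin{proof}
Suppose that it has, and let $\bm u_j,\bm v_j$ be moves satisfying (\ref{eq:critical}) on the $j$th interval. By (\ref{eq:nonneg}) they are nonzero. Hence $a_j=\|\bm u_j\|_1/2$ and $b_j=\|\bm v_j\|_1/2$ are integers in $[1,W]$. The entries of $\bm u_j^{[\pm1]}$ sum to $\pm a_j$, and those of $\bm v_j^{[\pm1]}$ sum to $\pm b_j$.

Put $d=150\nu$. Classifying the intervals by $\lfloor\log_2a_j\rfloor$ and $\lfloor\log_2b_j\rfloor$, we find $(2\nu+1)d$ of them, and numbers $a,b$, with
\[
a\le a_j<2a,\qquad b\le b_j<2b .
\]
Keep only these intervals and number them from left to right. Interchanging $c$ and $c'$ if necessary, assume that $b\le a$. By (\ref{eq:nonneg}) and (\ref{eq:critical}), both $G_c(\bm u_j)$ and $G_{c'}(\bm v_j)$ are at most $192ab$.

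\emph{Step 1: a consequence of optimality.} Let $\mathcal I$ and $\mathcal J$ be disjoint sets of indices. Let $\xi_j$ for $j\in\mathcal I$, and $\zeta_l$ for $l\in\mathcal J$, be signs $\pm1$ such that $\sum_{j\in\mathcal I}\xi_ja_j=0$. Put
\[
\delta=\sum_{l\in\mathcal J}\zeta_lb_l,\qquad
\Omega=\sum_{j\in\mathcal I}\sum_{l\in\mathcal J}\sgn(j-l)\,\xi_ja_j\,\zeta_lb_l .
\]
We claim that
\begin{equation}
\label{eq:upper}
|\Omega|\le96ab\,(|\mathcal I|+|\mathcal J|)+\delta^2 .
\end{equation}
For each $e\in\{1,-1\}$, modify $\bm z^*$ by adding
\[
\bm u^e=\sum_{j\in\mathcal I}\bm u_j^{[e\xi_j]}\ \text{ to cell }c
\qquad\text{and}\qquad
\bm v^e=\sum_{l\in\mathcal J}\bm v_l^{[e\zeta_l]}\ \text{ to cell }c' .
\]
Both resulting vectors are feasible by (F1) and (F2). We evaluate the terms of (\ref{eq:expand}) for them. By additivity,
\[
G_c(\bm u^1)+G_c(\bm u^{-1})=\sum_{j\in\mathcal I}G_c(\bm u_j),\qquad
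G_{c'}(\bm v^1)+G_{c'}(\bm v^{-1})=\sum_{l\in\mathcal J}G_{c'}(\bm v_l).
\]
If $s$ and $t$ are interior to the $j$th and $l$th intervals and $j\ne l$, then $\sgn(s-t)=\sgn(j-l)$. Since $\mathcal I$ and $\mathcal J$ are disjoint, $\omega(\bm u^e,\bm v^e)=\Omega$ for both values of $e$. Finally, the only cell total that changes is $T_{c'}$, and it changes by $e\delta$. The two changes of the quadratic form $\Theta$ therefore sum to $2\theta_0\delta^2\le2\delta^2$. Adding the two instances of (\ref{eq:expand}) and using the optimality of $\bm z^*$, we obtain
\[
0\le192ab\,(|\mathcal I|+|\mathcal J|)+2\sigma_{cc'}\Omega+2\delta^2 .
\]
Reversing all the $\xi_j$ reverses the sign of $\Omega$, and (\ref{eq:upper}) follows.

\emph{Step 2: the signs in cell $c$.} Divide the indices into consecutive blocks
\[
\mathcal D_0,\ \mathcal A_1,\ \mathcal D_1,\ \dots,\ \mathcal A_\nu,\ \mathcal D_\nu
\]
of size $d$. For each $r=1,\dots,d$, consider the $r$th indices of $\mathcal A_1,\dots,\mathcal A_\nu$. The corresponding $\nu$ numbers $a_j$ have $2^\nu$ subset sums, all in $\{0,\dots,\nu W\}$, so two of these sums coincide. Subtracting gives a relation $\sum_j\xi_ja_j=0$, with signs $\pm1$ on a nonempty subset of the $\nu$ indices.

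The $d=150\nu$ relations use disjoint indices, and some block $\mathcal A_i$ is involved in at least $150$ of them. Keep exactly $150$ of those, and orient each so that its sign in $\mathcal A_i$ is positive. Let $\mathcal I$ be the set of indices that they use. Then $|\mathcal I|\le d$ and $\sum_{j\in\mathcal I}\xi_ja_j=0$. Let $\alpha_-$, $\alpha$ and $\alpha_+$ be the parts of this sum coming from indices before, inside and after $\mathcal A_i$. We have
\[
\alpha\ge150a,\qquad|\alpha_+-\alpha_-|\le2ad .
\]

\emph{Step 3: the signs in cell $c'$.} In $\mathcal D_{i-1}$, take indices one at a time until the sum of their $b_l$ first reaches $db$, and give them the sign $1$. Do the same in $\mathcal D_i$ with the sign $-1$. Let $\mathcal J$ consist of all these indices, so that $|\mathcal J|\le2d$. The two sums $b'$ and $b''$ lie in $[db,db+2b)$, and $\delta=b'-b''$ satisfies $|\delta|<2b$. Now
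\begin{align*}
\Omega&=b'(\alpha_++\alpha-\alpha_-)-b''(\alpha_+-\alpha-\alpha_-)\\
&=\alpha(b'+b'')+\delta(\alpha_+-\alpha_-)\ \ge\ 300abd-4abd=296abd .
\end{align*}
On the other hand, (\ref{eq:upper}) and $b\le a$ give $\Omega\le288abd+4b^2\le292abd$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For a pair $c\sim c'$, put $s_1=1$. As long as $[s_j,\ell]$ is critical, let $s_{j+1}$ be the least $t$ for which $[s_j,t]$ is critical. By Lemma~\ref{lem:exchange}, this stops after fewer than $J$ steps. Let $\mathcal T_{cc'}$ consist of $1$, $\ell$, and the points $s_j-1$ and $s_j$ for $j\ge2$. No interval between consecutive points of $\mathcal T_{cc'}$ is critical. This holds for $[s_j,s_{j+1}-1]$ by minimality, for $[s_j-1,s_j]$ because only the zero vector lives on it, and for the final interval by the stopping rule.

The checkpoints of cell $c$ are $1$, $\ell$ and the points of $\mathcal T_{cc'}$ for all $c'\sim c$. There are at most $8J+2$ of them. The record stores the values and partial sums of $\bm z_c^*$ at these points. If $\bm z_c^*+\bm u$ matches this record, then $\bm u$ is a move, so (i) follows from (\ref{eq:nonneg}).

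Let $c\sim c'$, and let $\bm z_c^*+\bm u$ and $\bm z_{c'}^*+\bm v$ be matching vectors. Both $\bm u$ and $\bm v$, as well as their partial sums, vanish on $\mathcal T_{cc'}$. Cutting at these points and using (F3), we write $\bm u=\sum_j\bm u_j$ and $\bm v=\sum_j\bm v_j$, where $\bm u_j$ and $\bm v_j$ are moves living on the $j$th interval. For $j\ne l$ we have $\omega(\bm u_j,\bm v_l)=0$, because $\sgn(s-t)$ is constant on the product of the supports and moves sum to zero. As none of the intervals is critical,
\begin{equation}
\label{eq:dominate}
|\omega(\bm u,\bm v)|\le\sum_j\|\bm u_j\|_1\|\bm v_j\|_1
\le\frac1{12}\sum_j\{G_c(\bm u_j)+G_{c'}(\bm v_j)\}
=\frac{G_c(\bm u)+G_{c'}(\bm v)}{12}.
\end{equation}

For (ii), let the neighbors hold $\bm z_{c'}=\bm z_{c'}^*+\bm v_{c'}$, and let $\bm z_c^*+\bm u$ be an update. Since $\bm z_c^*$ also matches the record,
\[
0\ge\Phi_c(\bm z_c^*+\bm u\mid\bm z)-\Phi_c(\bm z_c^*\mid\bm z)
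=G_c(\bm u)+\sum_{c'\sim c}\sigma_{cc'}\,\omega(\bm u,\bm v_{c'}).
\]
There are at most four neighbors, so (\ref{eq:dominate}) gives $G_c(\bm u)\le\{G_c(\bm u)+G\}/3$. That is, $G_c(\bm u)\le G/2$.

For (iii), the combined vector is feasible by (F2), and its cell totals are those of $\bm z^*$. All gaps vanish, so all interaction terms in (\ref{eq:expand}) vanish by (\ref{eq:dominate}). The vector therefore has the value $E(\bm z^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
For each cell $c$, one of the enumerated assignments agrees with the records of Theorem~\ref{thm:structure}. For that assignment, (i), (ii) and induction show that after round $r$ every cell within distance $D-r$ of $c$ has gap at most $2^{-r}\Gamma$. After round $D$, the gap of cell $c$ is a nonnegative integer less than $1$. So each list $\mathcal L_c$ contains a vector that matches the right record and has gap zero. By (iii), the product of the lists contains a global minimizer. Terms of (\ref{eq:cells}) and order constraints link only cells whose indices differ by at most $k_1$, so the final dynamic program finds a global minimizer.

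There are $W^{O(J)}=\exp\{O(\log^5W)\}$ records for one cell, and at most $2k_1D+1$ cells within distance $D$ of a given cell. The number of assignments per cell, which also bounds the length of a list, is thus $\exp\{O(k_1\log^5W\log\Gamma)\}$. Each assignment costs $k_1D^2W^{O(1)}$ operations. The dynamic program costs $HW^{O(1)}\max_c|\mathcal L_c|^{k_1+1}$ operations, up to a factor depending on $k_1$. The stated bound follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:exact}}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $Q$ by $\varpi$ preserves the conditions and divides $S$ by $\varpi$, so we may take $\varpi=1$. Write $P=P_{\lambda_1}$, and put $\ell=\lceil7/\epsilon\rceil$. We have $0\le P\le\gamma\lambda_1^2$ and $Q\ge\rho(0)$. If $n^2\gamma\lambda_1^2\le S/\ell$, then $(\bm y,\bm 0)$ already satisfies (\ref{eq:guarantee}). Assume therefore that
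\begin{equation}
\label{eq:nontrivial}
n^2\gamma\lambda_1^2>S/\ell .
\end{equation}
Since $S\ge Bn^2\lambda_1$, this implies $\gamma\lambda_1>B/\ell$.

\emph{Step 1: the coefficients.} For $\bm\beta\in\mathcal B$, the residuals $r_i=y_i-\bm x_i^T\bm\beta$ lie in $[-B,B]$. Clipping $\bm\mu$ to $[-B,B]^n$ increases neither the loss nor the penalty, so a minimizer exists with $\bm\mu$ in this cube. Rounding its coefficients towards zero, to multiples of $R/\ell$, increases $Q$ by at most $(LB+qR\lambda_2)/\ell\le S/\ell$. We enumerate the rounded vectors in $\mathcal B$, of which there are at most $\{p(2\ell+1)\}^q$.

Fix one of them, and relabel the subjects so that $r_1\le\dots\le r_n$. Sorting $\bm\mu$ leaves the penalty unchanged. It does not increase the loss, since convexity gives
\[
\rho(r-\mu)+\rho(r'-\mu')\le\rho(r-\mu')+\rho(r'-\mu)\qquad\text{for }r\le r',\ \mu\le\mu'.
\]
Hence we may restrict attention to nondecreasing $\bm\mu$. Moreover, for $\bm\mu,\bm\mu'\in[-B,2B]^n$,
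\begin{equation}
\label{eq:lip}
|Q(\bm\mu,\bm\beta)-Q(\bm\mu',\bm\beta)|\le\Big(\frac Ln+n\lambda_1\Big)\|\bm\mu-\bm\mu'\|_1\le\frac S{nB}\|\bm\mu-\bm\mu'\|_1 .
\end{equation}

\emph{Step 2: the intercepts.} Take $(k_0,k_1)=(0,1)$ for MCP, and $k_1/k_0=\gamma$ in lowest terms for SCAD. Put
\[
h=\frac{\gamma\lambda_1}{k_1\ell},\qquad H=\Big\lceil\frac{2B}{\ell h}\Big\rceil,\qquad M=H\ell .
\]
Then $h\le B/\ell$, $H\le2k_1\ell$ and $2B\le Mh\le3B$. For both penalties, $\kappa h=\lambda_1/\{(k_1-k_0)\ell\}$. Restrict the intercepts to $\mu_i=-B+h\tau_i$, with integers $0\le\tau_1\le\dots\le\tau_n\le M$. By (\ref{eq:lip}), rounding to this grid costs at most $S/\ell$.

Let $N_t=\#\{i:\tau_i<t\}$ for $t=1,\dots,M$. This is a bijection between such vectors $\bm\tau$ and nondecreasing sequences in $\{0,\dots,n\}^M$, with inverse $\tau_i=\#\{t:N_t<i\}$. Put $n_0=\lceil n/\ell\rceil$ and $m=\lfloor n/n_0\rfloor\le\ell$. Restrict further to $N_t=n_0z_t$, where $\bm z\in\{0,\dots,m\}^M$ is nondecreasing. Rounding each $N_t$ down to a multiple of $n_0$ changes it by at most $n_0-1\le n/\ell$. It changes $\bm\mu$ by at most $hMn/\ell\le3Bn/\ell$ in the $\ell_1$ norm, and so costs at most $3S/\ell$.

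Altogether, some enumerated $\bm\beta$ and some $\bm z$ give a value of $Q$ within $5S/\ell$ of the minimum.

\emph{Step 3: the integer program.} Let $f_i(t)=\rho(r_i+B-ht)/n$. Since $\tau_i\ge t$ exactly when $i>N_t$, the loss equals
\begin{equation}
\label{eq:loss}
\sum_if_i(0)+\sum_{t=1}^M\sum_{i>N_t}\{f_i(t)-f_i(t-1)\}.
\end{equation}
On $(0,\infty)$ the function $P'$ is Lipschitz, and $P''$ equals $-\kappa$ on $(k_0\ell h,k_1\ell h)$ and zero elsewhere, apart from the endpoints. Therefore
\[
P(jh+h)-2P(jh)+P(jh-h)=-\frac{\kappa h^2}2K(j),\qquad j\ge1 .
\]
Summing twice, we find for $i<j$ that
\[
P(\mu_j-\mu_i)=P(h)\,\#\{t:\tau_i<t\le\tau_j\}-\frac{\kappa h^2}2\sum_{\tau_i<s<t\le\tau_j}K(t-s).
\]
For $s\le t$, exactly $N_s(n-N_t)$ pairs $i<j$ satisfy $\tau_i<s$ and $t\le\tau_j$. The fusion penalty thus equals
\begin{equation}
\label{eq:pen}
P(h)\sum_tN_t(n-N_t)-\frac{\kappa h^2}2\sum_{s<t}K(t-s)N_s(n-N_t).
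\end{equation}
Combining (\ref{eq:loss}) and (\ref{eq:pen}) gives
\[
Q=Q_0(\bm\beta)+\sum_t\varphi_t(z_t)+\upsilon\sum_{s<t}K(t-s)z_sz_t,\qquad\upsilon=\frac{\kappa h^2n_0^2}2,
\]
where $Q_0(\bm\beta)=\sum_if_i(0)+\sum_jP_{\lambda_2}(\beta_j)$, and $\varphi_t$ collects the terms that involve $z_t$ alone. The tables of all the $\varphi_t$ can be computed by partial sums in $O(nM+M\ell)$ operations.

Define $E$ by (\ref{eq:E}) with $g_t=\lfloor\varphi_t/\upsilon\rfloor$ and $\mathcal O=\{1,\dots,M-1\}$. Then
\[
Q-M\upsilon\le Q_0(\bm\beta)+\upsilon E(\bm z)\le Q,\qquad
M\upsilon=\tfrac12(Mh)(\kappa h)n_0^2\le\frac{3B\lambda_1n^2}{2\ell}\le\frac{2S}\ell .
\]
Minimizing $Q_0(\bm\beta)+\upsilon E(\bm z)$ over the enumerated $\bm\beta$ and all feasible $\bm z$ therefore gives a value of $Q$ within $7S/\ell\le\epsilon S$ of the minimum.

\emph{Step 4: the running time.} By (\ref{eq:nontrivial}),
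\[
\upsilon\ge\frac12\cdot\frac{\lambda_1}{k_1\ell}\cdot\frac{\gamma\lambda_1}{k_1\ell}\cdot\frac{n^2}{\ell^2}>\frac S{2k_1^2\ell^5}.
\]
By (\ref{eq:lip}), $Q$ varies by at most $3S$ over the grid when $\bm\beta$ is fixed. We may thus take $\Gamma=6k_1^2\ell^5+M$. Also $W\le\ell^2$ and $M\le2k_1\ell^2$. Theorem~\ref{thm:integer} minimizes $E$ in $\exp\{O(\log^6\ell)\}$ operations. For each $\bm\beta$, computing the residuals, sorting them and filling the tables takes a further $O(nq+n\log n+n\ell^2+\ell^3)$ operations. The dependence on $q$ in this count is absorbed by $C^q$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Any $\bm\mu$ can be turned into a vector whose entries are data values, without increasing $Q$. First clip it to the range of the data. If it takes a value $t$ that is not a data value, shift all entries equal to $t$ together. Let them range between the nearest points on the two sides of $t$ that are data values or other entries of $\bm\mu$. On this interval the loss is linear and the penalty is concave, so one endpoint is at least as good as $t$. Moving there reduces the number of distinct entries that are not data values. At most $n$ such steps are needed.

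At vectors with entries among the data values, $Q$ is a multiple of $1/(C_\gamma nN^2)$, where the integer $C_\gamma$ depends only on $\gamma$. Also $S=O(N^4)$. Apply Theorem~\ref{thm:main} with $\epsilon S<1/(C_\gamma nN^2)$, and then round as above. The result is an exact minimizer.
\end{proof}

\section{Proofs of Theorems \ref{thm:maxcut} and \ref{thm:limits}}
A unit interval graph on the vertices $1,\dots,n$ has a representation with integer endpoints of size $O(n^2)$, and such a representation can be found in polynomial time \citep{Corneil}. So there are nonnegative integers $s_1,\dots,s_n$ and $s$, all $O(n^2)$, such that $uv$ is an edge exactly when $|s_u-s_v|\le s$. Put $t_v=4ns_v+v$ and $\ell=4ns+2n$. The $t_v$ are distinct positive integers of size $O(n^3)$, and
\begin{equation}
\label{eq:rep}
|t_u-t_v|<\ell\ \text{ for edges},\qquad|t_u-t_v|>\ell\ \text{ for nonedges}.
\end{equation}
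Below, $u\sim v$ denotes adjacency in the graph.

\begin{proof}[Proof of Theorem~\ref{thm:maxcut}]
In (\ref{eq:E}), take $(k_0,k_1)=(0,1)$, $\mathcal O=\emptyset$, $m=w$ and $H=\lceil\max_vt_v/\ell\rceil$. With $\Lambda=n^2w^2+1$, define
\[
g_{t_v}(z)=-z\sum_{u\sim v}w_u+\Lambda\,I(z\notin\{0,w_v\}),
\]
and let $g_t(z)=\Lambda\,I(z\ne0)$ at all other coordinates. The quadratic part of $E$ is nonnegative, and the linear terms sum to at least $-n^2w^2$. Any vector that incurs a term $\Lambda$ therefore has $E>0=E(\bm 0)$.

The remaining vectors correspond to cuts, one side being $\{v:z_{t_v}=w_v\}$. By (\ref{eq:rep}), such a vector has
\[
E(\bm z)=-\sum_{\text{edges }uv}\{z_{t_u}(w_v-z_{t_v})+z_{t_v}(w_u-z_{t_u})\},
\]
which is minus the weight of the cut. The quantities $H$, $W$ and $\Gamma$, and all integers in the computation, are bounded by a polynomial in $nw$. The result follows from Theorem~\ref{thm:integer}.
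\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Take a graph with distinct integer positions $t_v$ satisfying (\ref{eq:rep}), and with positive integer weights $w_v$. Define the integers
\[
f_v=\sum_{u\sim v}\sgn(t_v-t_u)\,(\ell-|t_v-t_u|),\qquad|f_v|<n\ell .
\]
Assume that $w_u=w_v$ whenever $f_u=f_v$. Let $\lambda_1=\ell/\gamma$, so that $P_{\lambda_1}(t)=\kappa(\ell|t|-t^2/2)$ for $|t|\le\ell$. If $\mu_v=t_v+\xi_v$ with $\|\bm\xi\|_\infty\le1/2$, then
\begin{equation}
\label{eq:local}
\sum_{u<v}P_{\lambda_1}(\mu_u-\mu_v)=\text{const}+\kappa\sum_vf_v\xi_v-\frac\kappa2\sum_{\text{edges }uv}(\xi_u-\xi_v)^2 .
\end{equation}

We construct a loss that cancels the linear term. Put $\eta=1/(4n\sum_vw_v)$. For each distinct value of $f_v$, in increasing order, lay down an interval $I_v$ of length $2\eta w_v$, placing these intervals end to end. Their union $I$ has length at most $1/(2n)$. Let $\rho$ be continuous, with slope $n\kappa f_v$ on $I_v$, slope $-n^2\kappa\ell$ to the left of $I$, and slope $n^2\kappa\ell$ to the right of $I$. It is convex, and we translate the construction so that $0$ is a minimizer. Let $y_v$ be $t_v$ plus the midpoint of $I_v$. Then
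\[
\psi_v(\xi)=n^{-1}\rho(y_v-t_v-\xi)+\kappa f_v\xi
\]
is constant on $[-\eta w_v,\eta w_v]$. Outside this interval it increases with $|\xi|$ at rate at least $\kappa$, because the $f_v$ are integers.

Any $\bm\mu$ can now be rounded in three steps, none of which increases $Q$.
\begin{enumerate}[(a)]
\item Move each $\mu_v$ until its residual lies in $I$. The loss decreases at rate $n\kappa\ell=n\lambda_1$, which bounds the rate of change of the penalty. Afterwards $\|\bm\xi\|_\infty\le1/(2n)$, so (\ref{eq:local}) applies.
\item Move each $\xi_v$ into $[-\eta w_v,\eta w_v]$. The function $\psi_v$ decreases at rate at least $\kappa$, while the quadratic term in (\ref{eq:local}) has partial derivatives of absolute value at most $\kappa$.
\item On the resulting box $Q$ is concave, so each $\xi_v$ in turn can be moved to the better of its two endpoints.
\end{enumerate}
A vertex of the box defines a cut through the signs of the $\xi_v$. An edge has $(\xi_u-\xi_v)^2=\eta^2(w_u+w_v)^2$ if it is cut, and $\eta^2(w_u-w_v)^2$ otherwise. Hence, at a vertex,
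\[
Q=\text{const}-2\kappa\eta^2\times(\text{weight of the cut}).
\]
Any solution with error less than $2\kappa\eta^2$ thus yields a maximum cut in polynomial time. We may take $L=n^2\kappa\ell$, so $S$ is bounded by a polynomial in $n$, $\ell$ and $\max_v|t_v|$.

For (ii), apply this to an unweighted unit interval graph. The required value of $1/\epsilon$ is polynomial in $n$.

For (i), take the complete graph with $t_v=v$ and $\ell=n$. The numbers $f_v=n(2v-n-1)/2$ are distinct, so the weights may be arbitrary integers written in binary, and the required value of $\log(1/\epsilon)$ is polynomial in their length. The weight of a cut is the product of the total weights of its two sides. It reaches $(\sum_vw_v)^2/4$ exactly when the weights can be split into two parts with equal sums. Deciding this is the NP-complete partition problem \citep{Karp}.
\end{proof}

\end{document}
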